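\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{On the boundary conditions that make one-level Schwarz methods scalable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-level Schwarz methods can be weakly scalable, and on a strip Fourier analysis tells for which boundary conditions this happens. We settle the question, at the continuous level, for scalar diffusion problems on Lipschitz domains with cross points and arbitrary mixed Dirichlet, Neumann and Robin conditions. The decomposition is assumed to be uniformly regular, with fixed subdomain size and overlap. For the parallel Schwarz method, and for the optimized Schwarz method with a Robin parameter above a threshold, one minus the contraction factor is comparable to the first eigenvalue of the problem. The threshold and the constants depend neither on the number of subdomains nor on the boundary conditions. Both methods are scalable exactly when every subdomain is within a bounded distance of one on which the external conditions alone give uniform coercivity. If this fails, then no one-level method is scalable, whatever its transmission conditions or Krylov acceleration. Counting the subdomains that violate the condition gives lower and upper bounds for the dimension of the coarse space that is then needed.
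\end{abstract}

\section{Introduction}

We study the external boundary conditions under which one-level domain decomposition methods are weakly scalable\footnote{The number $N$ of subdomains grows and their size is fixed. A stationary method is called scalable if its contraction factor stays bounded away from $1$. For general methods we use the number of iterations; see Section~\ref{sec:scal}.} for the problem
\begin{equation}\label{eq:P}
\begin{split}
&-\operatorname{div}(\alpha\nabla u)=f \ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\\
&\alpha\nabla u\cdot \nu+qu=0\ \text{ on }\partial\Omega\setminus\Gamma_D .
\end{split}
\end{equation}
Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain with outer normal $\nu$. The set $\Gamma_D\subset\partial\Omega$ is closed and $0\le q\in L^\infty(\partial\Omega)$, so that $q=0$ gives a Neumann condition. Both are arbitrary, provided that the first eigenvalue $\lambda$ of \eqref{eq:P} is positive. The matrix $\alpha$ is symmetric and measurable, with eigenvalues in $[1/\Lambda,\Lambda]$.

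The domain $\Omega$ is the union of subdomains $\Omega_1,\dots,\Omega_N$ with non-empty interfaces $\Gamma_j:=\partial\Omega_j\cap\Omega$. We make the following assumptions.
\begin{itemize}
\item[(A1)] Each $\Omega_j$ is a connected Lipschitz domain of diameter at most $\Lambda$, with boundary charts of radius $1/\Lambda$ and Lipschitz constant $\Lambda$. Each point lies in at most $\Lambda$ subdomains. For $y\in\Gamma_j$ and $r\le1$, the area of $\Gamma_j\cap B(y,r)$ is at least $r^{d-1}/\Lambda$.
\item[(A2)] There are Lipschitz functions $\chi_j\ge0$ on $\Omega$ with $\sum_j\chi_j=1$ and $|\nabla\chi_j|\le\Lambda$. The function $\chi_j$ vanishes outside $\Omega_j$ and within distance $1/\Lambda$ of $\Gamma_j$.
\item[(A3)] If $\chi_k$ is not identically zero on $\Gamma_j$, then there is $y_{jk}\in\Gamma_j$ with $\chi_k(y_{jk})\ge1/\Lambda$ and $\dist(y_{jk},\partial\Omega)\ge1/\Lambda$.
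\end{itemize}
These assumptions are local and allow cross points. They hold with $\Lambda$ independent of $N$, for example, for chains and arrays of overlapping boxes. They exclude overlaps that shrink to zero at $\partial\Omega$, as in a union of balls. \emph{Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $\Lambda$}, and $x\asymp y$ means $cy\le x\le Cy$.

Scalability without a coarse space was observed for solvation models in \cite{CMS}. It was proved for chains with external Dirichlet conditions in \cite{CG,CCGV}. Ciaramella and Mechelli \cite{CM} asked how it depends on the external conditions. For a strip with one condition on each long side, they showed that the parallel Schwarz method (PSM) and the optimized Schwarz method (OSM) are scalable unless both conditions are of Neumann type. Their proof separates variables.

For general geometries, the problem of quantifying the loss of scalability is raised in \cite{CHS}. There and in \cite{Qin}, the PSM for the Dirichlet problem is shown to contract after a number of steps given by the number of layers of subdomains. Stable decompositions for the Dirichlet problem on unions of balls, and the resulting subspace correction estimates, are given in \cite{RS}. The overlapping OSM has no maximum principle. Its convergence has been proved under conditions on the overlap or on the Robin parameter \cite{Kimn,LS,Tran}, and for rectangles with cross points under hypotheses that are checked numerically \cite{GMS}; see also \cite[Section~4]{GZ}. We know of no estimate for general decompositions that is uniform in $N$ and in the external conditions.

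Our aim is a criterion that is necessary and sufficient. Let $\kappa_j$ be the first eigenvalue on $\Omega_j$, with the given conditions on $\partial\Omega_j\cap\partial\Omega$ and a Neumann condition on $\Gamma_j$. Let $\dist(j,k)$ be the distance in the graph in which $j\sim k$ if $j\ne k$ and $\Omega_j\cap\Omega_k\neq\emptyset$. For an integer $R\ge1$, we call $\Omega_j$ \emph{$R$-floating} if
\[
\kappa_k<1/R\quad\text{for all $k$ with }\dist(j,k)\le R .
\]
We prove the following under (A1)--(A3).
\begin{itemize}
\item The PSM, and the OSM with any Robin parameter $p\ge p_0(d,\Lambda)$, converge for all external conditions. Their contraction factors satisfy $1-\rho\asymp\lambda$ (Theorem~\ref{thm:conv}). Some threshold for $p$ is unavoidable.
\item They are scalable if and only if, for some fixed $R$, no subdomain is $R$-floating. Otherwise no one-level method is scalable (Theorem~\ref{thm:main}).
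\item One coarse function for each $R$-floating subdomain restores scalability. Conversely, every scalable method needs a fixed fraction of this number for some $R$ (Theorem~\ref{thm:coarse}).
\end{itemize}

The one-level OSM computes functions $u_j^n$ that satisfy the differential equation in $\Omega_j$, the external conditions on $\partial\Omega_j\cap\partial\Omega$, and
\begin{equation}\label{eq:OSM}
\mathcal T_j u_j^n=\sum_k\chi_k\,\mathcal T_j u_k^{n-1}\ \text{ on }\Gamma_j,
\qquad \mathcal T_jv:=\alpha\nabla v\cdot\nu_j+pv,
\end{equation}
where $\nu_j$ is the outer normal of $\Omega_j$. The PSM uses $\mathcal T_jv:=v$, and we regard it as the case $p=\infty$. Where several neighbors cover $\Gamma_j$, their data are averaged. On a chain, \eqref{eq:OSM} gives the methods of \cite{CM}. No relaxation is used.

Section~\ref{sec:eig} expresses $\lambda$ through the numbers $\kappa_j$. Section~\ref{sec:conv} analyzes PSM and OSM by means of an approximate maximum principle. Section~\ref{sec:scal} treats arbitrary methods, and Section~\ref{sec:ex} contains examples.

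\section{The first eigenvalue for mixed external conditions}\label{sec:eig}

Let $V$ be the closure in $H^1(\Omega)$ of the functions that vanish near $\Gamma_D$, and let
\[
a(u,v):=\int_\Omega\alpha\nabla u\cdot\nabla v+\int_{\partial\Omega}quv,\qquad \|v\|_a^2:=a(v,v).
\]
We write $\|v\|_U$ for the norm of $L^2(U)$, and omit $U$ if it is the whole domain of $v$. Let $V_j$ be the space of functions in $V$ that vanish outside $\Omega_j$. Let $W_j$ be the closure of $V|_{\Omega_j}$ in $H^1(\Omega_j)$, and let $a_j$ be the form $a$ with the integrals restricted to $\Omega_j$ and $\partial\Omega_j\cap\partial\Omega$. These spaces contain, together with $v$, its positive and negative parts $v^\pm\ge0$. Multiplication by a Lipschitz function on $\Omega$ that vanishes outside $\Omega_j$ maps $W_j$ into $V_j$. We have
\[
\lambda=\min_{v\in V}\frac{a(v,v)}{\|v\|^2},\qquad
\kappa_j=\min_{v\in W_j}\frac{a_j(v,v)}{\|v\|^2}.
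\]

Fix a ball $B_j$ of radius $c$ whose double lies in $\Omega_j$, and let $m_j(v)$ be the mean of $v$ over $B_j$. A test function supported in $B_j$ shows that $\lambda,\kappa_j\le C$. The graph of the subdomains is connected. Let $b(r)$ be the largest number of indices within distance $r$ of one index. By (A1) and a comparison of volumes,
\begin{equation}\label{eq:growth}
b(r)\le C(1+r)^d .
\end{equation}

Suppose that $x\in\Omega_j\cap\Omega_k$, and choose $l$ with $\chi_l(x)>0$. Each of $\Omega_j$ and $\Omega_k$ contains a small cone of fixed size with vertex $x$. By (A2), these cones do not meet $\Gamma_l$, so they lie in $\Omega_l$. Hence
\begin{equation}\label{eq:link}
\Omega_j\cap\Omega_l\ \text{ and }\ \Omega_k\cap\Omega_l\ \text{ both contain a ball of radius }c .
\end{equation}
Let $\omega_j$ be the union of $\Omega_j$ and its neighbors. The Poincar\'e inequalities on $\Omega_j$, $\Omega_l$ and $\Omega_k$ give
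\begin{equation}\label{eq:poinc}
\|v-m_j(v)\|_{\Omega_j}+|m_j(v)-m_k(v)|\le C\|\nabla v\|_{\omega_j}\qquad\text{for }k\sim j .
\end{equation}

We compare $a$ with the quadratic form
\[
\mathcal Q(x):=\sum_{j\sim k}(x_j-x_k)^2+\sum_j\kappa_jx_j^2,\qquad x\in\mathbb R^N .
\]
Let $\xi_j\ge0$ be an eigenfunction for $\kappa_j$ with $\|\xi_j\|^2=|\Omega_j|$. Put $\mathcal Ix:=\sum_jx_j\chi_j\xi_j\in V$ and $m(v):=(m_j(v))_j$. The products $\chi_j\xi_j$ are the usual building blocks of spectral coarse spaces \cite{GE}.

\begin{theorem}[Reduction to the graph of the subdomains]\label{thm:graph}
For all $v\in V$, $x\in\mathbb R^N$ and $R\ge1$,
\begin{align}
\mathcal Q(m(v))+\sum_j\|v-m_j(v)\|^2_{\Omega_j}&\le C\|v\|_a^2,\label{eq:g1}\\
\|\mathcal Ix\|_a^2+\sum_j\|\mathcal Ix-x_j\|^2_{\Omega_j}&\le C\mathcal Q(x),\label{eq:g2}\\
\sum_{\Omega_j\text{ not $R$-floating}}x_j^2&\le2R\,b(R)\,\mathcal Q(x).\label{eq:g3}
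\end{align}
The smallest eigenvalue $\lambda_{\mathcal Q}$ of $\mathcal Q$ satisfies $\lambda_{\mathcal Q}\asymp\lambda$. In particular, $\lambda\ge cR^{-d-1}$ if no subdomain is $R$-floating.
\end{theorem}

\begin{proof}
Estimate \eqref{eq:g1} follows from \eqref{eq:poinc} and $\kappa_jm_j(v)^2\le C\kappa_j\|v\|_{\Omega_j}^2\le Ca_j(v,v)$.

Let $\bar\xi_j\in[0,1]$ be the mean of $\xi_j$ over $\Omega_j$. Then
\[
\|\xi_j-1\|^2=2|\Omega_j|(1-\bar\xi_j)\le2|\Omega_j|(1-\bar\xi_j^2)=2\|\xi_j-\bar\xi_j\|^2\le C\kappa_j,
\]
and also $a_j(\xi_j,\xi_j)\le C\kappa_j$. On $\Omega_j$ we have
\[
\mathcal Ix-x_j=\sum_k(x_k-x_j)\chi_k+\sum_kx_k\chi_k(\xi_k-1).
\]
Therefore $\sum_j\|\mathcal Ix-x_j\|^2_{H^1(\Omega_j)}\le C\mathcal Q(x)$. By convexity, $\int_{\partial\Omega}q(\mathcal Ix)^2\le\sum_kx_k^2a_k(\xi_k,\xi_k)$. This proves \eqref{eq:g2}.

If $\Omega_j$ is not $R$-floating, a path of length at most $R$ joins $j$ to some $k$ with $\kappa_k\ge1/R$. Thus $x_j^2\le2R\bigl(\kappa_kx_k^2+\sum(x_i-x_{i'})^2\bigr)$, where the sum is over the edges of the path. Each term of $\mathcal Q$ is used by at most $b(R)$ indices $j$, which gives \eqref{eq:g3}.

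Finally, \eqref{eq:g1} gives $\|v\|^2\le C(1+1/\lambda_{\mathcal Q})\|v\|_a^2$, and \eqref{eq:g2} gives
\begin{equation}\label{eq:g4}
|x|^2\le C\bigl(\|\mathcal Ix\|^2+\mathcal Q(x)\bigr)\le C(1+1/\lambda)\,\mathcal Q(x).
\end{equation}
Since $\lambda,\lambda_{\mathcal Q}\le C$, we obtain $\lambda\asymp\lambda_{\mathcal Q}$.
\end{proof}

Theorem~\ref{thm:graph} is in the spirit of the capacitary estimates of the Dirichlet eigenvalue in \cite{MS}. It shows that the external conditions act on $\lambda$, up to constants, only through the $N$ numbers $\kappa_j$.

\section{Convergence of PSM and OSM}\label{sec:conv}

Let $P_j$ be the $a$-orthogonal projection of $V$ onto $V_j$, and let $H_j:=I-P_j$. Testing with negative parts gives two comparison principles. First, $g\ge0$ implies $H_jg\ge0$. Second, if $z\in V_j$ and $a(z,v)\ge0$ for all $0\le v\in V_j$, then $z\ge0$. We put $\tn{v}_j^2:=a_j(v,v)+\|v\|_{\Omega_j}^2$. Functions in $V_j$ vanish on $\Gamma_j$, so the Friedrichs inequality gives $\tn{H_jg}_j\le C\tn{g}_j$.

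The iteration starts from solutions $u_j^0\in W_j$ of the local equations, that is, $a_j(u_j^0,v)=(f,v)$ for $v\in V_j$. The default choice is $u_j^0=P_ju$, which has zero data on $\Gamma_j$. For $p<\infty$, Green's formula turns \eqref{eq:OSM} into
\begin{equation}\label{eq:weak}
a_j(u_j^n,v)+p\int_{\Gamma_j}u_j^nv=\sum_k\Bigl(a_j(u_k^{n-1},\chi_kv)+p\int_{\Gamma_j}\chi_ku_k^{n-1}v\Bigr),\quad v\in W_j .
\end{equation}
We take \eqref{eq:weak} as the definition of $u_j^n\in W_j$. Choosing $v\in V_j$ shows that $u_j^n$ again solves the local equation. For $p=\infty$ we have $u_j^n=P_ju+H_j\sum_k\chi_ku_k^{n-1}$ on $\Omega_j$.

The errors $e_j^n:=u-u_j^n$ belong to
\[
X_j:=\{e\in W_j:\ a_j(e,v)=0\text{ for all }v\in V_j\}.
\]
They satisfy $e^n=Ee^{n-1}$, where $(Ee)_j=\sum_kE_{jk}e_k$ and $E_{jk}:X_k\to X_j$ comes from the $k$-th term of \eqref{eq:weak}. For the PSM, $E_{jk}e_k=H_j(\chi_ke_k)|_{\Omega_j}$. We use the norm $|e|^2:=\sum_j\|e_j\|^2$ and the contraction factor $\rho:=\lim_n\|E^n\|^{1/n}$.

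If $\chi_k=0$ on $\Gamma_j$, then $\chi_k1_{\Omega_j}$ is Lipschitz and maps $W_j$ and $W_k$ into $V_j\cap V_k$. Hence $E_{jk}=0$ for every $p$. Otherwise we call $(j,k)$ \emph{active}. In this case $j\sim k$, and $\chi_k\ge1/(2\Lambda)$ on $B_{jk}:=B(y_{jk},1/(2\Lambda^2))$. Every $j$ belongs to an active pair $(j,k)$. Put $\Omega_j^t:=\{x\in\Omega_j:\dist(x,\partial\Omega_j)>t\}$. By (A2) and (A3), we can fix $t_0=t_0(d,\Lambda)$ such that all the balls $B_k$ and $B_{jk}$ lie in $\Omega_k^{t_0}$.

Let $\delta_j:=\dist(\cdot,\Gamma_j)$ on $\Omega_j$ and $\delta_j:=0$ elsewhere. The cut-off function $\zeta_j:=\min\{1,\Lambda\delta_j\}$ equals $1$ where $\chi_j>0$. If $e\in X_j$ and $\theta$ is Lipschitz and vanishes outside $\Omega_j$, then testing with $\theta^2e$ gives
\begin{equation}\label{eq:cacc}
\|\theta e\|_a^2=\int_{\Omega_j}e^2\,\alpha\nabla\theta\cdot\nabla\theta .
\end{equation}
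Testing with $\theta^2e^-$ gives the same identity for $e^-$.

We also need four standard facts, none of which involves the external conditions. Here $0<t\le t_0$, and a subscript on a constant marks an additional dependence.
\begin{itemize}
\item[(F1)] For $v\in H^1(\Omega_j)$, $\|v\|_{\Omega_j\setminus\Omega_j^t}\le C\sqrt t\,\|v\|_{H^1(\Omega_j)}$. Together with the Poincar\'e inequality on small cubes, this gives for each $\varepsilon>0$ a number $t$ such that $\|v\|_{\Omega_j}\le\varepsilon\|v\|_{H^1(\Omega_j)}+C_\varepsilon\|v\|_{L^1(\Omega_j^t)}$.
\item[(F2)] If $z\ge0$ and $-\operatorname{div}(\alpha\nabla z)\ge0$ in $\Omega_j$, then $\|z\|_{L^1(\Omega_j^t)}\le C_t\inf_{\Omega_j^t}z$. This is the weak Harnack inequality \cite[Theorem~8.18]{GT}, applied along chains of balls.
\item[(F3)] If $e\in X_j$, then $\sup_{\Omega_j^t}|e|\le C_t\|e\|$ and $\sup_{\Omega_j^t}|e|\le C_t\bigl(\inf_{\Omega_j^t}e+C_t\|e^-\|\bigr)$. The first bound is \cite[Theorem~8.17]{GT}. That theorem also makes $e+C_t\|e^-\|$ non-negative on a larger interior set, and Harnack's inequality there gives the second bound.
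\item[(F4)] If $(j,k)$ is active, $0\le g\in V$ and $g\ge1$ on $B_{jk}$, then $H_jg\ge c_t$ on $\Omega_j^t$. Indeed, a fixed fraction of each small ball around $y_{jk}$ lies outside $\Omega_j$. The boundary weak Harnack inequality \cite[Theorem~8.26]{GT} therefore gives $H_jg\ge c$ near $y_{jk}$, and (F2) applies.
\end{itemize}

We first compare a Robin solve with a Dirichlet solve. The proof uses the pointwise approach to Hardy's inequality of \cite{Haj} and a weight with a small exponent, as in \cite{Dav}.

\begin{lemma}[Robin and Dirichlet solves]\label{lem:robin}
There is $\gamma=\gamma(d,\Lambda)>0$ with the following property. Let $g\in V$, and let $\ell$ be a linear functional on $W_j$ that vanishes on $V_j$. Assume that $\tn g_j\le M$ and $|\ell(v)|\le M\tn v_j$. For $1\le p<\infty$, let $w\in W_j$ solve
\[
a_j(w,v)+p\int_{\Gamma_j}(w-g)v=\ell(v),\qquad v\in W_j .
\]
Then $w\in X_j$ and $\|w-H_jg\|_{\Omega_j}\le Cp^{-\gamma}M$.
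\end{lemma}

\begin{proof}
We begin by showing that, for $v\in H^1(\Omega_j)$ and $0<t\le1$,
\begin{equation}\label{eq:hardy}
\int_{\Omega_j}\frac{v^2}{(\delta_j+t)^2}\le C\Bigl(\|\nabla v\|^2+\frac1t\|v\|^2_{\Gamma_j}\Bigr).
\end{equation}
By the extension theorem and the Friedrichs inequality, $v$ has an extension $\tilde v\in H^1(\mathbb R^d)$ with $\|\nabla\tilde v\|^2\le C(\|\nabla v\|^2+\|v\|_{\Gamma_j}^2)$. For $x\in\Omega_j$ put $r:=\delta_j(x)+t$. By (A1), the set $S_x:=\Gamma_j\cap B(x,2r)$ has area at least $cr^{d-1}$. The $L^1$ Poincar\'e and trace inequalities on $B(x,3r)$ give, for almost every $x$,
\[
|v(x)|\le Cr\,\mathcal M(|\nabla\tilde v|)(x)+\frac1{|S_x|}\int_{S_x}|v| ,
\]
where $\mathcal M$ is the Hardy--Littlewood maximal operator. Divide by $r$, square and integrate. The first term is bounded by the maximal theorem. For the second, note that $r\ge\max\{t,|x-y|/2\}$ if $y\in S_x$. It therefore contributes at most
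\[
C\int_{\Gamma_j}v(y)^2\int_{\mathbb R^d}\max\{t,|x-y|/2\}^{-d-1}\,dx\,dy\le \frac Ct\|v\|_{\Gamma_j}^2 .
\]
This proves \eqref{eq:hardy}.

Test functions in $V_j$ show that $w\in X_j$. The test function $v=w-g$ gives $a_j(v,v)+p\|v\|^2_{\Gamma_j}\le2M\tn v_j$. By the Friedrichs inequality, the left-hand side is then at most $CM^2$. Consequently $h:=w-H_jg=v+P_jg\in X_j$ satisfies
\[
\|\nabla h\|^2+p\|h\|^2_{\Gamma_j}\le CM^2 .
\]
Let $t:=1/p$, $0<\gamma<1$ and $\theta:=\delta_j(\delta_j+t)^{\gamma-1}$. On $\Omega_j$ we have
\[
|\nabla\theta|\le(\delta_j+t)^{\gamma-2}(t+\gamma\delta_j)\le\gamma\frac{\theta}{\delta_j}+\frac{t^\gamma}{\delta_j+t}.
\]
The function $\theta h$ vanishes on $\Gamma_j$, so it satisfies the limiting form of \eqref{eq:hardy} with weight $\delta_j^{-2}$. With \eqref{eq:cacc} we obtain
\[
Y:=\int_{\Omega_j}\frac{\theta^2h^2}{\delta_j^2}\le C\int_{\Omega_j}h^2|\nabla\theta|^2\le C\gamma^2Y+Ct^{2\gamma}\int_{\Omega_j}\frac{h^2}{(\delta_j+t)^2}.
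\]
The last integral is at most $CM^2$ by \eqref{eq:hardy}. We fix $\gamma$ with $C\gamma^2\le1/2$. Since $Y$ is finite and $\theta/\delta_j\ge c$, it follows that $\|h\|^2\le CY\le Cp^{-2\gamma}M^2$.
\end{proof}

For $e\in X_k$, apply the lemma with $g=\chi_ke$ and $\ell(v)=a_j(\zeta_ke,\chi_kv)$. By \eqref{eq:cacc} we may take $M=C\|e\|$. Hence, for $1\le p\le\infty$,
\begin{equation}\label{eq:pert}
\|E_{jk}e-H_j(\chi_ke)\|_{\Omega_j}\le Cp^{-\gamma}\|e\| .
\end{equation}

This estimate does not yet give convergence. For fixed $p$ the perturbation has a fixed size, whereas the contraction factor of the PSM can be arbitrarily close to $1$. The maximum principle, on which the analysis of the PSM in \cite{Lions,CHS,Qin} rests, is not stable under such a perturbation either. We replace it by a property that is stable. For parameters $A\ge1$ and $0<\eta\le1$, define
\[
\Phi_j(e):=A\,m_j(e)-\|e\|-\frac A\eta\|e^-\|,\qquad e\in X_j .
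\]
The functional $\Phi_j$ is positively homogeneous and superadditive. It is Lipschitz on $L^2(\Omega_j)$ with a constant $K\le CA/\eta$. Thus
\[
\mathcal K:=\{e=(e_j)_j:\ \Phi_j(e_j)\ge0\text{ for all }j\}
\]
is a convex cone. Its elements may have small negative parts. This is why we need only interior Harnack estimates, whatever $\Gamma_D$ and $q$ are.

\begin{lemma}[Approximate maximum principle]\label{lem:cone}
There is $A_0=A_0(d,\Lambda)$ such that the following holds. For each $A\ge A_0$ there are $\eta$ and $p_1\ge1$, depending only on $A$, $d$ and $\Lambda$, such that $E\mathcal K\subset\mathcal K$ for all $p\in[p_1,\infty]$.
\end{lemma}

\begin{proof}
By superadditivity, it suffices to show that $\Phi_k(e)\ge0$ implies $\Phi_j(E_{jk}e)\ge0$ for each active pair. We may assume that $e\ne0$ and $m_k(e)=1$. Then $\|e\|\le A$ and $\|e^-\|\le\eta$. On $\Omega_j$ put
\[
h_1:=H_j(\chi_ke^+)\ge0,\qquad h_2:=H_j(\chi_ke^-)\ge0,\qquad h:=h_1-h_2 .
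\]

\emph{Step 1: a lower bound for $h_1$.} If $\eta\le\eta_0(d,\Lambda)$, then (F3) gives $e\ge c$ on $\Omega_k^{t_0}$. Thus $\chi_ke^+\ge c$ on $B_{jk}$, and (F4) gives $h_1\ge c_t$ on $\Omega_j^t$. These constants $c_t$ do not depend on $A$ or $\eta$. Put $c_*:=c_{t_0}$.

\emph{Step 2: the norm of $h$.} By \eqref{eq:cacc}, we have $\|h\|\le C\tn{\chi_ke}_j\le C\|\zeta_ke\|$ and $\|\zeta_ke\|_{H^1}\le CA$. Since $\inf_{\Omega_k^t}e\le1$ and $\eta\le1$, (F3) gives $\sup_{\Omega_k^t}|e|\le C_t$, independently of $A$. Applying (F1) to $\zeta_ke$, we find
\[
\|h\|\le C\varepsilon A+C_\varepsilon .
\]
We choose $\varepsilon$, and then $A_0$, so that $\|h\|\le c_*A/8$ for $A\ge A_0$.

\emph{Step 3: the negative part of $h$.} Identity \eqref{eq:cacc} for $e^-$ gives $\|h_2\|_{H^1(\Omega_j)}\le C\eta$. By (F1), we can fix $t=t(d,\Lambda)\le t_0$ such that $\|h_2\|_{\Omega_j\setminus\Omega_j^t}\le c_*\eta/8$. By (F3), $h_2\le C_t\eta$ on $\Omega_j^t$. We now fix $\eta\le\eta_0$ with $C_t\eta\le c_t/2$. Then $h\ge h_1/2>0$ on $\Omega_j^t$, and $h^-\le h_2$ elsewhere. Therefore
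\[
m_j(h)\ge c_*/2,\qquad\|h^-\|\le c_*\eta/8 .
\]

The three steps give $\Phi_j(h)\ge c_*A/4$. By \eqref{eq:pert}, $\Phi_j(E_{jk}e)\ge c_*A/4-CKp^{-\gamma}A$. This is non-negative if $p$ is large enough.
\end{proof}

As in the theory of operators that preserve a cone \cite{KR}, we next look for a vector $w$ that can be compared with $Ew$. We take the initial error of an auxiliary problem. Then $w-Ew$ is the first correction for that problem. It is bounded by the local right-hand side, and so is the part of it that is due to the Robin condition.

\begin{lemma}[Barriers]\label{lem:barrier}
Let $0<\mu\le\lambda$, and let $\beta_j\ge0$ satisfy $\beta_k\le2\beta_j$ for $j\sim k$. Suppose that $0\le\varphi\in V$, $\varphi\ne0$, solves
\[
a(\varphi,v)=(\psi,v)\quad\text{for all }v\in V,\qquad\psi:=\mu\varphi+\sum_j\beta_j\chi_j .
\]
Put $\varphi_j:=m_j(\varphi)$, $\psi_j:=\mu\varphi_j+\beta_j$ and $w_j:=H_j\varphi|_{\Omega_j}$. Then $\varphi_j>0$, $\beta_j\le C\varphi_j$, and
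\begin{equation}\label{eq:bar1}
w_j\ge0,\qquad m_j(w_j)\ge c\varphi_j,\qquad\|w_j\|\le C\varphi_j .
\end{equation}
Moreover, there are functions $0\le z_j\in X_j$ such that, for $1\le p\le\infty$,
\begin{equation}\label{eq:bar2}
m_j(z_j)\ge c\psi_j,\qquad\|z_j\|\le C\psi_j,\qquad\|(w-Ew)_j-z_j\|\le Cp^{-\gamma}\psi_j .
\end{equation}
\end{lemma}

\begin{proof}
By (F2), we have $\varphi\ge c_t\varphi_j$ on $\Omega_j^t$ and $\|\varphi\|_{L^1(\Omega_j^t)}\le C_t\varphi_j$. With \eqref{eq:link}, this gives $\varphi_j\asymp\varphi_k$ and $\psi_j\asymp\psi_k$ for $j\sim k$. In particular, all $\varphi_j$ are positive.

Let $G\in V_j$ solve $a(G,v)=\int_{B_j}v$ for $v\in V_j$. Then $G\ge0$ and
\[
\int_{B_j}G=\sup_{v\in V_j}\Bigl(\int_{B_j}v\Bigr)^2\Big/\|v\|_a^2\ge c .
\]
By (F2), $G\ge c$ on $\Omega_j^{t_0}$. Since $\psi\ge c\psi_j$ on $B_j$, the comparison principles give
\begin{equation}\label{eq:Plow}
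\varphi\ge P_j\varphi\ge0\ \text{ in }\Omega,\qquad P_j\varphi\ge c\psi_j\ \text{ on }\Omega_j^{t_0}.
\end{equation}
Hence $\beta_j\le\psi_j\le C\varphi_j$.

We next show that $S:=\max_j\|\varphi\|_{\Omega_j}/\varphi_j\le C$. We have $\|\psi\|_{\Omega_k}\le C\|\varphi\|_{\Omega_k}$, so testing with $\chi_k^2\varphi$ gives $\|\chi_k\varphi\|_{H^1}\le C\|\varphi\|_{\Omega_k}$. By (F1), $\|\chi_k\varphi\|\le(C\varepsilon S+C_\varepsilon)\varphi_k$. Summing over $k=j$ and $k\sim j$ yields $S\le C\varepsilon S+C_\varepsilon$, and a small $\varepsilon$ gives $S\le C$. It follows that $\|\psi\|_{\Omega_j}\le C\psi_j$, and therefore $\tn{P_j\varphi}_j\le C\psi_j$.

Choose an active pair $(j,k)$. We have $0\le w_j\le\varphi$, and $\varphi\ge c\varphi_j$ on $B_{jk}$. Thus \eqref{eq:bar1} follows from (F4) and $S\le C$.

Let $g:=\sum_l\chi_lP_l\varphi\ge0$ and $z_j:=H_jg|_{\Omega_j}$. Then $\tn g_j\le C\psi_j$, and $g\ge c\psi_j$ on $B_{jk}$ by \eqref{eq:Plow}. This gives the first two estimates in \eqref{eq:bar2}. For the third, run the method with right-hand side $\psi$, starting from $u_j^0=P_j\varphi$. The initial error is $w$, so $(w-Ew)_j=u_j^1-u_j^0$. For $p=\infty$ this equals $z_j$. For $p<\infty$, \eqref{eq:weak} shows that it solves the problem of Lemma~\ref{lem:robin} with the present $g$ and
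\[
\ell(v)=\sum_la_j(P_l\varphi,\chi_lv)-a_j(P_j\varphi,v).
\]
For $v\in V_j$ we have $\ell(v)=\sum_l(\psi,\chi_lv)-(\psi,v)=0$. Hence that lemma applies with $M=C\psi_j$.
\end{proof}

\begin{theorem}[Convergence of PSM and OSM]\label{thm:conv}
Assume {\rm(A1)--(A3)}. There is $p_0=p_0(d,\Lambda)$ such that, for all $p\in[p_0,\infty]$, all external conditions with $\lambda>0$, and all $n\ge1$,
\begin{equation}\label{eq:main}
c\,\max\{1-C\lambda,0\}^n\le\|E^n\|\le\frac C\lambda\,(1-c\lambda)^n .
\end{equation}
In particular, $1-\rho\asymp\lambda\asymp\lambda_{\mathcal Q}$. With the default initial guess,
\begin{equation}\label{eq:energy}
\Bigl\|u-\sum_j\chi_ju_j^n\Bigr\|_a\le C\lambda^{-3/2}(1-c\lambda)^n\|u\|_a .
\end{equation}
\end{theorem}

\begin{proof}
Fix $A\ge A_0$ with $cA-C\ge2$, where $c$ and $C$ are the constants of Lemma~\ref{lem:barrier}. Take $\eta$ and $p_1$ from Lemma~\ref{lem:cone}, and choose $p_0\ge p_1$ with $CKp_0^{-\gamma}\le1$. All these numbers depend only on $d$ and $\Lambda$. For $p\ge p_0$, every barrier satisfies
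\begin{equation}\label{eq:margin}
\begin{aligned}
\Phi_j(w_j)&\ge\varphi_j,&\qquad\|w_j\|&\le C\varphi_j,\\
\Phi_j((w-Ew)_j)&\ge\psi_j,&\qquad\|(w-Ew)_j\|&\le C\psi_j .
\end{aligned}
\end{equation}
Write $e\preceq e'$ if $e'-e\in\mathcal K$. By Lemma~\ref{lem:cone}, $E$ preserves this order.

For the upper bound, let $e\neq0$ be given, and put
\[
\mu:=\lambda/2,\qquad\beta_j:=\sum_k2^{-\dist(j,k)}\|e_k\| .
\]
Then $\beta_k\le2\beta_j$ for $j\sim k$. By \eqref{eq:growth} and Schur's test, $\sum_j\beta_j^2\le C|e|^2$. The form $a-\mu(\cdot,\cdot)$ is coercive, so the equation of Lemma~\ref{lem:barrier} has a solution $\varphi\ne0$ with $\|\varphi\|\le C|e|/\lambda$. Testing with $\varphi^-$ shows that $\varphi\ge0$. We have $\psi_j\ge\lambda\varphi_j/2$ and $\|e_j\|\le\beta_j\le C\varphi_j$. Thus \eqref{eq:margin} and the Lipschitz bound for $\Phi_j$ give
\[
Ew\preceq(1-c\lambda)w,\qquad-Cw\preceq e\preceq Cw,
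\]
where we take $c$ so small that $c\lambda<1$. By induction, $C(1-c\lambda)^nw\pm E^ne\in\mathcal K$.

If $x\pm y\in\mathcal K$, then $2\|y_j\|\le\|x_j+y_j\|+\|x_j-y_j\|\le2A\,m_j(x_j)$. Hence $\|(E^ne)_j\|\le C(1-c\lambda)^n\varphi_j$. Since $\sum_j\varphi_j^2\le C\|\varphi\|^2$, the upper bound follows.

For the lower bound, take $\mu=\lambda$, $\beta_j=0$ and a first eigenfunction $\varphi\ge0$. Now $\psi_j=\lambda\varphi_j$, and \eqref{eq:margin} gives $w-Ew\preceq C\lambda w$. If $C\lambda<1$, induction gives $(1-C\lambda)^nw\preceq E^nw$. The means $m_j$ are non-negative on $\mathcal K$, so \eqref{eq:bar1} yields
\[
\|(E^nw)_j\|\ge c\,m_j((E^nw)_j)\ge c(1-C\lambda)^n\|w_j\| .
\]
This proves \eqref{eq:main}.

Finally, $e_j^0=H_ju|_{\Omega_j}$ gives $|e^0|\le C\lambda^{-1/2}\|u\|_a$, and \eqref{eq:cacc} gives $\|\sum_j\chi_je_j^n\|_a\le C|e^n|$. This proves \eqref{eq:energy}.
\end{proof}

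Thus one Robin parameter works for all $N$ and all external conditions, including those for which the method is not scalable. The threshold depends on the overlap through $\Lambda$. We have not computed it, and we do not claim that it lies below the parameter predicted by Fourier optimization.

\section{Scalability of arbitrary methods}\label{sec:scal}

Theorem~\ref{thm:conv} leaves open whether a smaller $p$, better transmission conditions or a Krylov method could restore scalability when $\lambda\to0$. To rule this out, we use only the fact that information travels a bounded distance in each iteration. This is the classical motivation for coarse spaces \cite{TW}, and we make it quantitative.

For $f\in L^2(\Omega)$, let $J(f)$ be the set of indices $j$ such that $f$ is not zero on $\Omega_j$. For an integer $r\ge0$, let $V(f,r)$ be the space of functions in $V$ that vanish outside the union of the $\Omega_k$ with $\dist(k,J(f))\le r$. A \emph{method} is any map $f\mapsto\tilde u\in V$, linear or not. It has \emph{reach $r$ and rank $m$} if there is a subspace $W\subset V$ of dimension at most $m$ such that
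\[
\tilde u\in V(f,r)+W\qquad\text{for all }f\in L^2(\Omega).
\]
It has \emph{accuracy $\varepsilon$} if $\|u-\tilde u\|_a\le\varepsilon\|u\|_a$ for all $f\in L^2(\Omega)$.

We call an iterative method \emph{one-level} if $n$ iterations from zero data have rank $0$ and reach $O(n)$, uniformly in $N$. This includes PSM and OSM, any linear transmission operators between neighbors, and multiplicative versions with a bounded number of colors. It also includes their Krylov accelerations, since linear combinations do not enlarge supports. A sequential sweep through all $N$ subdomains does not count as one iteration.

Let $\lambda=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of \eqref{eq:P}.

\begin{theorem}[Lower bound for all methods]\label{thm:lower}
Suppose that a method has reach $r$, rank $m$ and accuracy $\varepsilon<1$. Put $s:=r+3$ and $b:=b(2s)$. If $N>b$, then
\[
\lambda_{bm+1}\ge c\,\frac{1-\varepsilon^2}{s\,b}\ge c\,\frac{1-\varepsilon^2}{s^{d+1}} .
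\]
\end{theorem}

\begin{proof}
A greedy coloring splits the indices into at most $b$ classes $J_i$ such that distinct indices in one class are more than $2s$ apart. Let $V^i$ consist of the functions in $V$ that vanish outside the union of the $\Omega_k$ with $\dist(k,J_i)\le r+1$. Let $\Pi_i$ be the $a$-orthogonal projection onto $V^i$.

Since $N>b$, each $j\in J_i$ is the start of a shortest path to some $l$ with $\dist(j,l)=s$. Then $\dist(l,J_i)=r+3$, so every $v\in V^i$ vanishes on $\Omega_l$. By \eqref{eq:poinc}, $\|v\|^2_{\Omega_j}\le Cs\sum_k\|\nabla v\|^2_{\omega_k}$, where $k$ runs along the path. The paths for different $j\in J_i$ are disjoint. Therefore
\begin{equation}\label{eq:path}
\sum_{j\in J_i}\|v\|_{\Omega_j}^2\le Cs\|v\|_a^2,\qquad v\in V^i .
\end{equation}

Write $f=\sum_if^{(i)}$ with $f^{(i)}:=\sum_{j\in J_i}\chi_jf$, so that $\sum_i\|f^{(i)}\|^2\le\|f\|^2$. Let $u^{(i)}$ be the solution for $f^{(i)}$. We restrict $f$ by the conditions
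\[
(f^{(i)},w-\Pi_iw)=0\qquad\text{for all $w\in W$ and all $i$}.
\]
They define a subspace of $L^2(\Omega)$ of codimension at most $bm$. They also make $u^{(i)}-\Pi_iu^{(i)}$ $a$-orthogonal to $V^i+W$, so that $\Pi_iu^{(i)}$ is the best approximation of $u^{(i)}$ in this space.

The output of the method for $f^{(i)}$ lies in $V^i+W$. Hence $\|u^{(i)}-\Pi_iu^{(i)}\|_a\le\varepsilon\|u^{(i)}\|_a$. Using $\|\Pi_iu^{(i)}\|_a^2=(f^{(i)},\Pi_iu^{(i)})$ and \eqref{eq:path}, we obtain
\[
(1-\varepsilon^2)\|u^{(i)}\|_a^2\le\|\Pi_iu^{(i)}\|_a^2\le Cs\|f^{(i)}\|^2 .
\]
On the subspace above we therefore have
\[
(f,u)=\|u\|_a^2\le b\sum_i\|u^{(i)}\|_a^2\le\frac{Csb}{1-\varepsilon^2}\|f\|^2 .
\]
The min-max principle for the operator $f\mapsto u$, together with \eqref{eq:growth}, gives the claim.
\end{proof}

Let $N_R$ denote the number of $R$-floating subdomains.

\begin{theorem}[Dimension of the coarse space]\label{thm:coarse}
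Assume {\rm(A1)--(A3)}.
\begin{itemize}
\item[{\rm(a)}] For each $r$ and $\varepsilon<1$ there are $R$ and $C_*$, depending only on $r$, $\varepsilon$, $d$ and $\Lambda$, such that the following holds. If $N>b(2r+6)$, then every method of reach $r$, rank $m$ and accuracy $\varepsilon$ satisfies $N_R\le C_*m$.
\item[{\rm(b)}] For any $R$, let $P_0$ be the $a$-orthogonal projection onto
\[
W_0:=\operatorname{span}\{\chi_j\xi_j:\ \Omega_j\text{ is $R$-floating}\}.
\]
Then $P_0+\sum_{j\ge1}P_j$ has condition number at most $CR^{d+1}$. Moreover, $n$ conjugate gradient steps with this operator have reach $n$ and rank $nN_R$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Theorem~\ref{thm:lower} gives $\lambda_{bm+1}\ge\sigma$, where $b=b(2r+6)$ and $\sigma=\sigma(r,\varepsilon,d,\Lambda)>0$. Let $\Omega_j$ be $R$-floating, and let $n_i$ be the number of indices within distance $i$ of $j$. Since $n_0=1$ and $n_R\le b(R)$, there is $i<R$ with $n_{i+1}\le b(R)^{1/R}n_i$. The indicator vector $x$ of these $n_i$ indices satisfies
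\[
\mathcal Q(x)\le C(n_{i+1}-n_i)+n_i/R\le\tau_R|x|^2,\qquad\tau_R:=C\bigl(b(R)^{1/R}-1\bigr)+1/R .
\]
By \eqref{eq:growth}, $\tau_R\to0$ as $R\to\infty$, at a rate depending only on $d$ and $\Lambda$. For a sufficiently large $R$, \eqref{eq:g2} and the first inequality in \eqref{eq:g4} give $\|\mathcal Ix\|_a^2<\sigma\|\mathcal Ix\|^2$.

We can select at least $N_R/b(2R)$ such indices $j$ at mutual distances greater than $2R$. The corresponding functions $\mathcal Ix$ vanish outside disjoint sets. By the min-max principle, there are at most $bm$ of them. Hence $N_R\le b(2R)\,b\,m$.

(b) Let $v\in V$ and $x:=m(v)$. Put $x_j':=x_j$ if $\Omega_j$ is $R$-floating, and $x_j':=0$ otherwise. By \eqref{eq:g1} and \eqref{eq:g3},
\[
|x-x'|^2+\mathcal Q(x')\le CR^{d+1}\|v\|_a^2 .
\]
By \eqref{eq:g1} and \eqref{eq:g2}, the function $v_0:=\mathcal Ix'\in W_0$ then satisfies
\[
\|v_0\|_a^2+\|v-v_0\|^2\le CR^{d+1}\|v\|_a^2 .
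\]
With $v_j:=\chi_j(v-v_0)$ we get $v=\sum_{j\ge0}v_j$ and $\sum_{j\ge0}\|v_j\|_a^2\le CR^{d+1}\|v\|_a^2$. By the abstract Schwarz theory \cite[Chapter~2]{TW}, this stable decomposition bounds the operator below by $cR^{-d-1}$, and the bounded number of neighbors bounds it above by $C$.

Let $P:=\sum_{j\ge1}P_j$. The $n$-th iterate is a combination of the functions $(P_0+P)^ku$ with $1\le k\le n$. Each of these differs from $P^ku\in V(f,n)$ by an element of $W_0+PW_0+\dots+P^{n-1}W_0$.
\end{proof}

We can now characterize weak scalability.

\begin{theorem}[Characterization of weak scalability]\label{thm:main}
Consider a sequence of problems \eqref{eq:P} with $N\to\infty$. Assume that each has $\lambda>0$ and satisfies {\rm(A1)--(A3)} with the same $d$ and $\Lambda$. The following statements are equivalent.
\begin{itemize}
\item[{\rm(i)}] There is $R$ such that none of the problems has an $R$-floating subdomain.
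\item[{\rm(ii)}] $\inf\lambda>0$.
\item[{\rm(iii)}] The PSM is scalable.
\item[{\rm(iv)}] The OSM is scalable for one, or equivalently for every, $p\ge p_0$.
\item[{\rm(v)}] Some one-level method reaches a fixed accuracy $\varepsilon<1$ in a number of iterations that is bounded independently of $N$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:graph} shows that (i) implies (ii). By Theorem~\ref{thm:conv}, statements (ii), (iii) and (iv) are equivalent, and by \eqref{eq:energy} they imply (v).

Assume (v). By \eqref{eq:growth}, Theorem~\ref{thm:coarse}(a) applies with $m=0$ to all but finitely many of the problems. It gives one $R$ such that $N_R=0$ for all of these. Each remaining problem has $\lambda_{\mathcal Q}>0$, and hence some $\kappa_k>0$. Enlarging $R$ gives (i).
\end{proof}

Transmission conditions and acceleration can therefore change the number of iterations, but they cannot enlarge the class of problems that are solved scalably on one level. If any one-level method is scalable, then so is the classical PSM.

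\section{Examples}\label{sec:ex}

We take $\alpha=I$ and decompositions into overlapping boxes of fixed size. Table~\ref{tab:1} lists some consequences of Theorem~\ref{thm:conv}. The value $q=\infty$ stands for a Dirichlet condition.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
domain & external conditions & order of $1-\rho$\\ \hline
strip & Robin $q_b$, $q_t$; Dirichlet ends & $\min\{1,q_b+q_t\}+N^{-2}$\\
cube, $N=L^d$ & Robin $q$ everywhere & $\min\{q/L,\,L^{-2}\}$\\
cube, $N=L^3$ & one Dirichlet patch, else Neumann & $L^{-3}$\\ \hline
\end{tabular}
\caption{Contraction factors of the PSM and of the OSM with $p\ge p_0$. The constants are uniform in $N$ and in the Robin coefficients.}
\label{tab:1}
\end{table}

The first row is the setting of \cite{CM}, with constants $q_b,q_t\in[0,\infty]$ on the bottom and the top. For $1<j<N$, the number $\kappa_j$ is the first eigenvalue of the cross-section, so $\kappa_j\asymp\min\{1,q_b+q_t\}$. At the ends, $\kappa_1,\kappa_N\asymp1$. The resulting formula describes the transition from the Robin case to the Neumann case: for small coefficients, convergence slows down until $N$ is of order $(q_b+q_t)^{-1/2}$ and then levels off. This agrees with the iteration counts for $q=0.1$ in \cite[Table~2]{CM}.

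On the strip we have $b(r)\le2r+1$ and $\lambda^{-1/2}\le CN$. Theorem~\ref{thm:lower} thus shows that every method of rank $0$ and accuracy $1/2$ has reach $r\ge c\lambda^{-1/2}-3$. This order is sharp. The decomposition $v=\sum_j\chi_jv$ shows that the one-level additive Schwarz operator has condition number at most $C/\lambda$, so conjugate gradients attain it.

The second row follows by separation of variables. In the third, $d=3$ and the patch has fixed size. The constant vector gives $\lambda_{\mathcal Q}\le C/N$. Conversely, effective resistances in a three-dimensional cubic grid are bounded \cite{CRRST}, so $x_j^2\le C\mathcal Q(x)$ for every $j$. The largest distance to the Dirichlet boundary is of order $L$ both here and in the second row with $q=\infty$. The number of layers of subdomains therefore does not determine the rate.

Finally, the threshold in Theorem~\ref{thm:conv} cannot be dropped, although the bound of \cite{CM} on the strip holds for all $p>0$. In the plane, let
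\[
\Omega=\{1<|x|<5\},\qquad\Omega_1=\{1<|x|<4\},\qquad\Omega_2=\{2<|x|<5\},
\]
with a Dirichlet condition on the inner circle and a Neumann condition on the outer one. Radial errors are multiples of $\log|x|$ on $\Omega_1$ and constants on $\Omega_2$. Two steps of \eqref{eq:OSM} multiply them by
\[
\frac{p\log2-1/2}{p\log4+1/4}.
\]
This factor is smaller than $-1$ for $p<1/(4\log8)$, and then the OSM diverges.

\end{document}
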